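# The Cube-Root Complexity of Hamilton-Jacobi-based Proximal Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** HJ-Prox estimates a proximal operator from function values by solving a viscous Hamilton-Jacobi (HJ) equation with the Cole-Hopf transformation. This transformation needs a quadratic Hamiltonian and a viscosity matched to it. We determine the cost of the same task without these restrictions. Suppose the objective is convex and Lipschitz, the viscosity is any constant matrix, and the Hamiltonian has condition number $\kappa$. Then $n(1/\varepsilon)^{O(\kappa^{1/3}\ln^2\kappa)}$ function values give accuracy $\varepsilon$ in dimension $n$, and noise costs one more factor of $n$. Conversely, every randomized algorithm needs $(1/\varepsilon)^{\Omega(\kappa^{1/3})}$ values, already in dimension logarithmic in $1/\varepsilon$. The complexity is therefore polynomial, of degree $\kappa^{1/3+o(1)}$.

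**Significance Statement.** One number, the distance of the Hamiltonian from a quadratic, governs the worst-case cost of convex viscous HJ equations in high dimensions. It enters the exponent through its cube root, in place of the square root familiar from accelerated optimization.

---

Proximal methods are useful to the extent that proximals can be evaluated. Osher, Heaton, and Wu Fung (1) proposed a way to do this from possibly noisy function values: add viscosity to the HJ equation for the Moreau envelope, linearize the equation, and sample. Their aim was to avoid the curse of dimensionality. Two obstacles remain. The available sample bounds for their estimator are exponential in the inverse viscosity (2). Also, the linearization fails for non-quadratic Hamiltonians, which are common in high-dimensional HJ computations (3), and for viscosity not matched to the Hamiltonian (4).

We ask how many function values an HJ-based proximal requires, whatever the algorithm. We give a method with polynomial cost, uniformly in the viscosity, and prove that the degree of the polynomial is optimal up to logarithmic factors.

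## Proximals for General Hamiltonians

For $f\colon\mathbb R^n\to\mathbb R$ and $t,\delta>0$, HJ-Prox is the ratio
$$\frac{\mathbb E[y\,e^{-f(y)/\delta}]}{\mathbb E[e^{-f(y)/\delta}]},\qquad y\sim\mathcal N(x,\delta tI).\tag{1}$$
To generalize it, fix a convex Hamiltonian $H$ and a matrix $\Sigma\succeq0$, and let $u$ solve
$$u_t+H(\nabla u)=\tfrac12\operatorname{tr}(\Sigma\nabla^2u),\qquad u(\cdot,0)=f.\tag{2}$$
The associated HJ-based proximal is
$$x-t\nabla H(\nabla u(x,t)).\tag{3}$$
For $H=\frac12|\cdot|^2$ and $\Sigma=\delta I$, this is [1]. For $\Sigma=0$, it is the minimizer of $f(z)+tH^*((x-z)/t)$, where $H^*$ is the convex conjugate.

The task is thus to estimate $\nabla u(x,t)$. We take $t=1$ and $f$ 1-Lipschitz. An $L$-Lipschitz objective at time $t$ reduces to this case through $(x,s)\mapsto u(Ltx,ts)/(L^2t)$, which preserves the curvature bounds of $H$.

## Stochastic Control Connection

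Let $B$ be a Brownian motion with covariance $\Sigma$. The viscosity solution of [2] is
$$u(x,t)=\inf_\alpha\ \mathbb E\left[\int_0^tH^*(\alpha_s)\,ds+f\Big(x+B_t-\int_0^t\alpha_s\,ds\Big)\right],\tag{4}$$
where $\alpha$ is adapted and square integrable. By dynamic programming, $u(\cdot,t+\tau)$ is the solution at time $\tau$ with data $u(\cdot,t)$. Both facts are standard (5).

Write $\mathbb E_s$ for expectation given $B$ up to time $s$. For smooth $f$, the optimality condition in [4] is an equation for one random vector $P$:
$$P=\nabla f\Big(x+B_1-\int_0^1\nabla H(\mathbb E_sP)\,ds\Big),\qquad\nabla u(x,1)=\mathbb EP.\tag{5}$$
This identity takes the place of the Cole-Hopf formula.

## Nested Sampling

Iterating on [5] nests conditional expectations, and sampling them has a cost exponential in the depth of nesting. An accelerated method would have depth about $\sqrt\kappa$.

The depth can be reduced. Cut time into $m$ intervals. Conditional expectations at their endpoints add at most $m$ to the depth, however often they are used. The rest of the problem is weakly coupled, because martingale increments are orthogonal, and about $\sqrt{\kappa/m}$ steps of Tseng's splitting (6) resolve it. The total depth $m+\sqrt{\kappa/m}$ is smallest near $m=\kappa^{1/3}$.

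Algorithm 1 outlines how this solver is combined with variance reduction and with the smoothing effect of [2]. The details are in the Proofs.

> **Algorithm 1: Estimation of $\nabla u(x,1)$**
> 1. Replace $f$ by a Moreau envelope, with parameter $\lambda\asymp\varepsilon^2$, of a Gaussian smoothing of $f$.
> 2. Split $[0,1]$ into intervals of lengths $\lambda,2\lambda,4\lambda,\ldots$
> 3. On each interval, solve [5], with gradients supplied recursively by the preceding interval:
>    - start from $P^0=0$;
>    - estimate the residual of $P^\ell$ by multilevel Monte Carlo;
>    - obtain $P^{\ell+1}$ by solving for the correction with the splitting above.
> 4. Return an estimate of $\mathbb EP^\ell$ for the last interval.

## Sumcheck Obstruction

The lower bound treats the controller in [4] as the prover in the sumcheck protocol (7), with Brownian motion supplying the challenges. Suppose $D$ challenges arrive in unit time. Each answer can be written cheaply during a window of length about $1/D$, and revised later at $\kappa$ times the price. Honest answers cost about $D^2/\kappa$ in total. A lie spread over $D$ small revisions costs about $1/D$. Honesty is therefore cheaper when $D\ll\kappa^{1/3}$.

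Since revisions are never impossible, one protocol cannot be made longer than this. We chain about $\ln(1/\varepsilon)$ protocols on dyadic time scales, with a convex coupling that keeps errors from accumulating.

## Complexity Analysis

**Definition 1 ($\kappa$-Conditioned).** A function $H$ is $\kappa$-conditioned if $H-\frac12|\cdot|^2$ and $\frac\kappa2|\cdot|^2-H$ are convex.

**Definition 2 ($\varepsilon$-Solver).** Given $H$ and $\Sigma$, an $\varepsilon$-solver is a randomized algorithm that, for every $x$ and every convex 1-Lipschitz $f$, returns $\hat p$ with $\mathbb E|\hat p-\nabla u(x,1)|^2\le\varepsilon^2$. It accesses $f$ only by evaluations, whose errors are independent, centered, and of variance at most $\nu^2$. Its cost is the largest number of evaluations it makes.

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Upper Bound).** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. For every $n$, every $\kappa$-conditioned $H$, and every $\Sigma\succeq0$, there is an $\varepsilon$-solver of cost at most*
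$$(n+\nu^2n^2)\,\varepsilon^{-C\kappa^{1/3}\ln^2\kappa}.$$

**Theorem 2 (Lower Bound).** *Let $\kappa\ge C$, $0<\varepsilon\le\kappa^{-C}$, and $n\ge\kappa^C\ln(1/\varepsilon)$. There are a $\kappa$-conditioned $H$ and a rank-one $\Sigma\preceq I$ for which every $\varepsilon$-solver, even with $\nu=0$, has cost at least*
$$\varepsilon^{-c\kappa^{1/3}}.$$

**Remark 1 (Optimal Degree).** Let $\beta(\kappa)$ be the infimum of all $\beta$ such that cost $\mathrm{poly}(n)\,\varepsilon^{-\beta}$ is achievable for all $\Sigma$ and all $\kappa$-conditioned $H$. The polynomial may depend arbitrarily on $\kappa$. For large $\kappa$, the theorems give
$$c\,\kappa^{1/3}\le\beta(\kappa)\le C\kappa^{1/3}\ln^2\kappa.\tag{6}$$

**Remark 2 (Role of Viscosity).** For $\Sigma=0$, the problem is a convex minimization, and $\mathrm{poly}(n,\ln(\kappa/\varepsilon))$ exact values suffice (8). The hardness is thus caused by viscosity. Our hard instances use anisotropic viscosity. We do not determine whether a smaller exponent is possible when $\Sigma$ is restricted to multiples of $I$.

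## Related Works

Recent analyses of HJ-Prox bound its bias (9) and its sampling error (2, 10). The sample bound in (2) contains the factor $\exp(2L^2t/\delta)$. Laplace's method also approximates general infimal convolutions (11), which are inviscid solutions. For convex $f$, the ratio [1] itself can be computed in polynomial time by log-concave sampling (12), but this route depends on Cole-Hopf.

Our variance reduction is multilevel Monte Carlo (13, 14), applied across iterates as in multilevel Picard methods (15). For gradient-dependent nonlinearities, such methods have polynomial cost at fixed viscosity when the coordinatewise Lipschitz constants have a bounded sum (16). They can suffer from the curse of dimensionality on control problems (17). Taking many cheap steps per expensive step is the idea of gradient sliding (18). Evaluating first-order iterates on demand along scenarios appears in (19), and our initial gradient estimator is from (20).

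Multistage stochastic programs have long been regarded as intractable (21), and the link between random environments and interactive proofs goes back to (22). We use sumcheck (7) and a known query bound for polynomial summation (23, 24), recalled in Lemma 4. The contributions here are the reduction of the nesting depth to the cube root and the matching lower bound at fixed $\kappa$.

## Conclusion

For convex objectives and well-conditioned Hamiltonians, HJ-based proximals can be computed from noisy values without the curse of dimensionality and without a linearizing transformation. The optimal accuracy exponent is $\kappa^{1/3}$, up to a factor of order $\ln^2\kappa$. The constants in Algorithm 1 are large, and we make no claim of practical efficiency. Removing the logarithms and settling the isotropic case remain open.

## Proofs

We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and measure the error of an estimator in this norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants in $O(\cdot)$ are absolute. Brownian paths are sampled only at the times a procedure reads them.

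### Upper Bound

Throughout this part, $H$ is $\kappa$-conditioned and $\kappa\ge2$. Thus $H^*$ is 1-smooth and $1/\kappa$-strongly convex.

**Lemma 1.** *If $f$ is convex and 1-Lipschitz, then $u(\cdot,t)$ is convex, 1-Lipschitz, and $1/t$-smooth. If $f$ is also $1/\lambda$-smooth, then $u(\cdot,t)$ is $1/(\lambda+t)$-smooth and [5] holds for some $P$.*

*Proof.* The cost in [4] is jointly convex in $(x,\alpha)$ and 1-Lipschitz in $x$. It is strongly convex in $\alpha$, so an optimal $\alpha$ exists. Using the controls $\alpha\pm d/(\lambda+t)$ from $x\pm d$ gives
$$u(x+d,t)+u(x-d,t)-2u(x,t)\le\frac{t|d|^2+\lambda|d|^2}{(\lambda+t)^2}.$$
This proves both smoothness claims, with $\lambda=0$ for the first.

For $t=1$, let $P$ be $\nabla f$ at the optimal endpoint. The first-order condition is $\nabla H^*(\alpha_s)=\mathbb E_sP$, which gives the first part of [5]. Reusing $\alpha$ from $x+d$ gives $u(x+d,1)\le u(x,1)+d\cdot\mathbb EP+|d|^2/(2\lambda)$, which gives the second. ∎

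We next solve a discrete version of [5]. Put $m=\lceil\kappa^{1/3}\rceil$, and let $T\in[\kappa^{16},2\kappa^{16}]$ be a multiple of $m$. Let $\xi_0,\ldots,\xi_{T+1}$ be independent random seeds that can be sampled, and let $E_t$ be expectation given $\xi_0,\ldots,\xi_t$. The *data* are:

- for $1\le t\le T$, a $\kappa$-conditioned function $h_t$ determined by $\xi_0,\ldots,\xi_t$, with $\nabla h_t(0)=0$;
- a convex 1-smooth function $V$ determined by all the seeds, with $\|\nabla V(0)\|<\infty$.

Additive constants are irrelevant, so we may assume these functions vanish at $0$. Consider the equation
$$Q=\nabla V(-\mathcal AQ),\qquad\mathcal AQ\triangleq\frac1T\sum_{t=1}^T\nabla h_t(E_tQ).\tag{7}$$

**Lemma 2.** *Equation [7] has a unique solution $Q\in L^2$. Suppose $\nabla V$ can be estimated at any point with error $\zeta$, using fresh randomness. Then a randomized procedure, given the seeds, returns $\hat Q$ with*
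$$\|\hat Q-Q\|\le\kappa^{-4}\|Q\|+\kappa^{C_1}\zeta.\tag{8}$$
*It builds the data from seeds, and calls the estimator, at most $\kappa^{O(\kappa^{1/3}\ln\kappa)}$ times.*

*Proof.* We split the equation (Step 1), solve it with exact expectations (Step 2), sample these expectations (Step 3), and count the samples (Step 4).

**Step 1.** Give adapted sequences $\alpha=(\alpha_t)_{t=1}^T$ the norm $\|\alpha\|^2=T^{-1}\sum_t\|\alpha_t\|^2$. Set $K\alpha=T^{-1}\sum_t\alpha_t$, so $K^*Q=(E_tQ)_t$. Write $h^*(\alpha)=T^{-1}\sum_t\mathbb Eh_t^*(\alpha_t)$. Equation [7] is equivalent to
$$\nabla h^*(\alpha)-K^*Q=0,\qquad0\in\partial V^*(Q)+K\alpha.$$
These are the optimality conditions for the strongly convex function $h^*(\alpha)+\mathbb EV(-K\alpha)$. They have a unique solution $z^\star=(\alpha^\star,Q)$. Moreover, $\|\alpha^\star\|\le\kappa\|Q\|$ and $\|\nabla V(0)\|\le(1+\kappa)\|Q\|$.

Let $t^\circ$ be the largest multiple of $T/m$ strictly below $t$. Define
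$$K_0\alpha=\frac1T\sum_tE_{t^\circ}\alpha_t,\qquad K_1=K-K_0.$$
Then $K_0^*Y=(E_{t^\circ}Y)_t$. Group the terms of $K_1\alpha$ by the value of $t^\circ$. The $m$ group sums are martingale differences, hence orthogonal. Cauchy-Schwarz within each group gives $\|K_1\alpha\|^2\le\|\alpha\|^2/m$.

On pairs $z=(\alpha,Y)$ use the norm $\|z\|^2=\|\alpha\|^2/\kappa+\|Y\|^2$, and set
$$Fz=\big(\kappa\nabla h^*(\alpha)-\kappa K_0^*Y,\ \partial V^*(Y)+K_0\alpha\big),\qquad Sz=(-\kappa K_1^*Y,\ K_1\alpha).$$
Then $0\in(F+S)z^\star$. The operator $F$ is 1-strongly monotone, and $S$ is skew with $\|S\|\le\sqrt{\kappa/m}\le\kappa^{1/3}$.

**Step 2.** With $\gamma=\kappa^{-1/3}/4$, Tseng's step is
$$w=(I+\gamma F)^{-1}(z-\gamma Sz),\qquad z^+=w-\gamma S(w-z).\tag{9}$$
Since $z-z^+\in\gamma(F+S)w$,
$$\begin{aligned}\|z-z^\star\|^2-\|z^+-z^\star\|^2&=2\langle z-z^+,w-z^\star\rangle+\|z-w\|^2-\|z^+-w\|^2\\&\ge2\gamma\|w-z^\star\|^2+\tfrac{15}{16}\|z-w\|^2\ \ge\ \gamma\|z-z^\star\|^2.\end{aligned}$$
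So each step reduces the distance to $z^\star$ by the factor $1-\gamma/2$.

The resolvent in [9], at a point $(\alpha_0,Y_0)$, equals $(\alpha,Y_0-\gamma(y+K_0\alpha))$, where $(\alpha,y)$ minimizes
$$h^*(\alpha)+\frac{\|\alpha-\alpha_0\|^2}{2\gamma\kappa}+\mathbb EV(y)+\frac{\|Y_0-\gamma(y+K_0\alpha)\|^2}{2\gamma}.\tag{10}$$
This follows by comparing first-order conditions. The function [10] is $\kappa^{O(1)}$-smooth and $\kappa^{-O(1)}$-strongly convex. Its gradient involves $K_0$ and $K_0^*$, but not $K^*$.

We run $O(\kappa^{1/3}\ln\kappa)$ steps of [9] from $z=0$, computing each resolvent by $\kappa^{O(1)}$ gradient steps from $0$. This is a fixed list of $\kappa^{O(1)}$ operations. Only $O(\kappa^{1/3}\ln\kappa)$ of them apply $K^*$; call these *fine*. All other conditional expectations are taken at the $m$ times $t^\circ$.

**Step 3.** Suppose operation $k$ asks for $E_tY$, where $Y$ was computed by earlier operations. Keep $\xi_0,\ldots,\xi_t$, resample the later seeds $b$ times independently, recompute $Y$ each time, and average. We call each recomputation a *replay*.

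Regard the randomness used in these replays as a new independent component of $\xi_t$. Likewise, regard the randomness used to estimate $\nabla V$ as a component of $\xi_{T+1}$. This enlarges the seeds inductively in $k$, and a replay resamples all components introduced by earlier operations. The enlargement does not change $z^\star$. The average is determined by $\xi_0,\ldots,\xi_t$ and is within $\|Y\|/\sqrt b$ of $E_tY$. Hence the sampled program is a perturbation of Step 2 in the Hilbert spaces of the enlarged seeds.

An exact gradient step on [10] is a $(1-\kappa^{-O(1)})$-contraction. Its fixed point has norm at most $\kappa^{O(1)}(\|(\alpha_0,Y_0)\|+\|Q\|)$. Sampling perturbs the step by at most
$$\kappa^{O(1)}\big[b^{-1/2}(\|\alpha\|+\|y\|+\|Y_0\|)+\zeta\big].$$
Fix any constant $C'$, and take $b$ and the number of gradient steps to be sufficiently large powers of $\kappa$. Summing geometric series shows that each step [9] is then perturbed by at most $\kappa^{-C'}(\|z\|+\|Q\|)+\kappa^{O(1)}\zeta$. The distances $d_i$ of the computed iterates from $z^\star$ therefore obey
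$$d_{i+1}\le(1-\gamma/2+\kappa^{-C'})d_i+\kappa^{-C'}(\|z^\star\|+\|Q\|)+\kappa^{O(1)}\zeta.$$
Since $d_0=\|z^\star\|\le\kappa\|Q\|$, a large $C'$ gives [8].

**Step 4.** Consider a replay launched by operation $k$ at time $t$. All values computed by earlier operations at times up to $t$ are unchanged, and we reuse them. So the replay launches further replays only from operations $k'<k$ at times $t'>t$.

Along a chain of nested replays, each fine operation thus appears at most once, and the other operations appear at most $m$ times in total. The depth is $O(\kappa^{1/3}\ln\kappa)$. Each replay builds the data once, calls the estimator $\kappa^{O(1)}$ times, and directly launches $\kappa^{O(1)}$ replays. The count follows. ∎

Say $v$ has an *$(A,\beta)$-estimator* if, for all $x$ and $\eta\in(0,1]$, one can estimate $\nabla v(x)$ with error $\eta$ at cost at most $A\eta^{-\beta}$.

**Lemma 3.** *Let $\beta=C_2\kappa^{1/3}\ln\kappa$, with $C_2$ sufficiently large. Suppose $v$ is convex, 1-Lipschitz, and 1-smooth, and has an $(A,\beta)$-estimator. Then, for every $\Sigma$, the solution of [2] at time 1 with data $v$ has a $(\kappa^{O(\beta)}A,\beta)$-estimator.*

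*Proof.* Let $P$ solve [5] with $v$ in place of $f$. Put $\eta_\ell=\kappa^{-\ell}$ and $A'=\kappa^{(C_1+2)\beta}A$. We construct randomized procedures $P^\ell$, which take the path $B$ as input, such that
$$\|P^\ell-P\|\le\eta_\ell,\qquad\operatorname{cost}(P^\ell)\le A'\kappa^{\beta\ell}.\tag{11}$$
Take $P^0=0$, and assume [11] up to level $\ell$. We estimate the terms of the residual (Step 1), derive an equation for the correction (Step 2), and solve it (Step 3).

**Step 1.** Let $\mu_s^\ell=\mathbb E_sP^\ell$, where the expectation also averages over the internal randomness of $P^\ell$. Put $\theta=\kappa^{-8}$ and $n_j=\lceil8\kappa^2\theta^{-2}\kappa^{3(\ell-j)}\rceil$.

For $1\le j\le\ell$, average $P^j-P^{j-1}$ over $n_j$ independent runs, each on a fresh continuation of $B|_{[0,s]}$. Let $\hat\mu_s^\ell$ be the sum of these averages. It is conditionally unbiased, and
$$\|\hat\mu_s^\ell-\mu_s^\ell\|^2\le\sum_j4\eta_{j-1}^2/n_j\le\theta^2\eta_\ell^2.$$

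Next, for each $j$, average $n_j$ independent samples of $\nabla H(\hat\mu_\sigma^j)-\nabla H(\hat\mu_\sigma^{j-1})$, with $B$ fixed and $\sigma$ uniform on $[0,1]$. Let $\hat I$ be $\nabla H(0)$ plus the sum of these averages. A sample at level $j$ has norm at most $4\kappa\eta_{j-1}$, so the fluctuation of $\hat I$ given $B$ is at most $2\kappa\theta\eta_\ell$. Its conditional mean telescopes. Hence
$$\Big\|\hat I-\int_0^1\nabla H(\mu_s^\ell)\,ds\Big\|\le3\kappa\theta\eta_\ell.$$
As $\beta\ge4$, the costs of $\hat\mu_s^\ell$ and $\hat I$ are geometric sums, bounded by $\kappa^{O(1)}A'\kappa^{\beta\ell}$.

**Step 2.** Draw independent times $\sigma_t$ uniformly from $((t-1)/T,t/T)$, set $\sigma_0=0$, and condition on these times. For $1\le t\le T$, let $\xi_t$ contain the increments of $B$ on $[\sigma_{t-1},\sigma_t]$ and the randomness of one run $\hat\mu_t\triangleq\hat\mu_{\sigma_t}^\ell$. Let $\xi_{T+1}$ contain the remaining increments and the randomness of one run each of $P^\ell$ and $\hat I$. Define
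$$h_t(p)=H(\hat\mu_t+p)-\nabla H(\hat\mu_t)\cdot p,\qquad V(y)=v(x+B_1-\hat I+y)-P^\ell\cdot y.$$
By [5], the true correction $\bar Q=P-P^\ell$ satisfies
$$\bar Q=\nabla V(-\mathcal A\bar Q-e),\qquad e\triangleq\int_0^1\nabla H(\mathbb E_sP)\,ds-\hat I-\mathcal A\bar Q.$$

Here $E_t\bar Q=\mathbb E_{\sigma_t}P-\mu_{\sigma_t}^\ell$. Replacing $\hat\mu_t$ by $\mu_{\sigma_t}^\ell$ changes $\mathcal A\bar Q$ by at most $2\kappa\theta\eta_\ell$. The result is a stratified Monte Carlo quadrature of
$$s\mapsto\nabla H(\mathbb E_sP)-\nabla H(\mu_s^\ell).$$
Averaged over the times $\sigma_t$, the quadrature error is at most $\kappa\eta_\ell/\sqrt T\le\kappa\theta\eta_\ell$. With Step 1, this gives $\|e\|\le6\kappa^{-7}\eta_\ell$.

Let $Q$ solve [7]. The map $\mathcal A$ is monotone, because each $\nabla h_t$ is monotone and determined by the seeds up to time $t$. Cocoercivity of $\nabla V$ gives
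$$\|Q-\bar Q\|^2\le\langle Q-\bar Q,\ \mathcal A\bar Q-\mathcal AQ+e\rangle\le\|Q-\bar Q\|\,\|e\|.$$
Thus $\|Q-\bar Q\|\le\|e\|$.

**Step 3.** Apply Lemma 2 with $\zeta=\kappa^{-C_1-2}\eta_\ell$, and set $P^{\ell+1}=P^\ell+\hat Q$. After averaging over the times $\sigma_t$,
$$\|P^{\ell+1}-P\|\le\|e\|+\kappa^{-4}(\eta_\ell+\|e\|)+\kappa^{-2}\eta_\ell\le\eta_{\ell+1}.$$
One estimate of $\nabla v$ costs $A\zeta^{-\beta}=A'\kappa^{\beta\ell}$. So $P^{\ell+1}$ costs at most $\kappa^{O(\kappa^{1/3}\ln\kappa)}A'\kappa^{\beta\ell}$, with an implied constant independent of $C_2$. A large $C_2$ closes the induction.

Finally, $\hat\mu_0^\ell$ estimates $\nabla u(x,1)=\mathbb EP$ with error $2\eta_\ell$. Take the first $\ell$ with $2\eta_\ell\le\eta$. ∎

**Theorem 1 (Upper Bound).** *For $\kappa\ge2$ and $0<\varepsilon\le1/2$, every $\kappa$-conditioned $H$ and every $\Sigma\succeq0$ admit an $\varepsilon$-solver of cost at most $(n+\nu^2n^2)\varepsilon^{-C\kappa^{1/3}\ln^2\kappa}$.*

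*Proof.* We regularize $f$ (Step 1), estimate the regularized gradient (Step 2), and apply Lemma 3 repeatedly (Step 3).

**Step 1.** Take the least $J\ge1$ with $\lambda\triangleq1/(2^J-1)\le\varepsilon^2/16$. Let $\sigma=\lambda/(2\sqrt n)$ and $f_\sigma(x)=\mathbb Ef(x+\sigma\xi)$, with $\xi$ standard normal. Let $v$ be the Moreau envelope of $f_\sigma$ with parameter $\lambda$. It is convex, 1-Lipschitz, and $1/\lambda$-smooth, and $|v-f|\le\lambda$.

Let $\tilde u$ solve [2] with data $v$. By [4] and Lemma 1, the difference $\tilde u(\cdot,1)-u(\cdot,1)$ is bounded by $\lambda$ and is 1-smooth. Its gradient therefore has norm at most $2\sqrt\lambda\le\varepsilon/2$.

**Step 2.** The vector $p=\nabla v(x)$ satisfies $p=\nabla f_\sigma(x-\lambda p)$. Set $p_0=0$ and $(k+1)p_{k+1}=kp_k+g_k$, where
$$g_k=\frac{\hat f(x-\lambda p_k+\sigma\xi_k)-\hat f(x-\lambda p_k-\sigma\xi_k)}{2\sigma}\,\xi_k.$$
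Here $\hat f$ denotes a noisy value and the $\xi_k$ are independent standard normal vectors. The conditional mean of $g_k$ is $\nabla f_\sigma(x-\lambda p_k)$. Gaussian concentration gives $\|g_k\|^2=O(n+n\nu^2/\sigma^2)$, as in (20).

By monotonicity of $\nabla f_\sigma$, we have $\mathbb E[(p_k-p)\cdot(g_k-p)]\le0$. Therefore
$$(k+1)^2\|p_{k+1}-p\|^2\le k^2\|p_k-p\|^2+\|g_k-p\|^2.$$
Summing shows that $v$ has an $(A,2)$-estimator with $A=O(n+\nu^2n^2\varepsilon^{-4})$. This is also an $(A,\beta)$-estimator.

**Step 3.** Put $t_j=(2^j-1)\lambda$ and $\tau_j=t_{j+1}-t_j=\lambda+t_j$. By Lemma 1, the function $\tilde u(\tau_jx,t_j+\tau_js)/\tau_j$ solves [2] with viscosity $\Sigma/\tau_j$ and 1-smooth data. Applying Lemma 3 for $j=0,\ldots,J-1$ gives a $(\kappa^{O(\beta J)}A,\beta)$-estimator for $\tilde u(\cdot,1)$. Use it with error $\varepsilon/2$. Since $J=O(\ln(1/\varepsilon))$, the cost is as claimed. ∎

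### Lower Bound

Notation from the preceding proofs is now released. Fix integers $\ell,J\ge1$. Put
$$a=\lceil\log_2(100\ell)\rceil,\qquad D=2a\ell.$$
Let $\mathbb F$ be the field with $4^a$ elements, and fix $S\subset\mathbb F$ with $|S|=2^a$. Let $\mathcal P$ be the space of polynomials in $\ell J$ variables over $\mathbb F$ with degree below $2^{a+1}$ in each variable. For $\Phi\in\mathcal P$, define the partial sums
$$\Phi_k(r_1,\ldots,r_k)=\sum_{s\in S^{\ell J-k}}\Phi(r_1,\ldots,r_k,s).$$

**Lemma 4** (23, 24)**.** *Suppose a randomized algorithm evaluates $\Phi$ at fewer than $2^{DJ/2}$ points. Its output has the same law when $\Phi$ is uniform on $\{\Phi_0=0\}$ as when $\Phi$ is uniform on $\{\Phi_0=1\}$.*

*Proof.* Fix the algorithm's randomness and a transcript. Polynomials of degree below $2^a$ in each variable form a space of dimension $2^{DJ/2}$. Some nonzero member vanishes at all queried points, and it is nonzero at some $s\in S^{\ell J}$. Multiply it by the Lagrange polynomial of $s$ on this grid, and normalize. The result $\Psi\in\mathcal P$ vanishes at the queries and has $\Psi_0=1$. Adding $\Psi$ is a bijection between the polynomials of the two types that produce the transcript. ∎

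We now build a convex control problem whose value reveals $\Phi_0$.

*Schedule.* Let $\tau_j=2^{-j}$. For $1\le j\le J$, block $j$ is the interval $[1-2\tau_j,1-\tau_j]$. Divide it into $2D$ equal slots, in the order work slot 1, sign slot 1, …, work slot $D$, sign slot $D$.

Let $W$ be a scalar Brownian motion. For each of the $DJ$ sign slots, take a rescaled smooth bump $\varphi_k$ supported in it, with $\int\varphi_k^2=1$. The variables $\zeta_k=\int\varphi_k\,dW$ are independent standard normals. Identify $\mathbb F$ with $\{\pm1\}^{2a}$, so that their signs spell out a uniform $r\in\mathbb F^{\ell J}$. Let $\mathcal G$ be the filtration generated by the increments of $W$ within sign slots.

*Tables.* A table is an array of vectors in $\mathbb R^{\mathbb F}$. The inner product of two tables is the average of the inner products of their entries. Each block has tables $y_0,\ldots,y_D$. Table $y_0$ has one entry. For $i\ge1$, consider the field element containing the block's $i$th sign. Table $y_i$ is indexed by the possible values of that sign and the later signs of that element.

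Let $y_i'$ be the half of $y_i$ selected by the $i$th sign, and set $y_0'=y_0$. For block $j$, write $z_j=y_0$ and $c_j=y_D'$. Both have one entry. Put $z_{J+1}=e_{\Phi(r)}$, where $e_v$ denotes a basis vector.

*Constraints.* Let $\mathcal K$ be the convex hull of the pairs
$$\big(e_{\sum_{s\in S}\phi(s)},\ (e_{\phi(v)})_{v\in\mathbb F}\big),\qquad\phi\in\mathbb F[X],\quad\deg\phi<2^{a+1}.$$
At time 1, in every block and for $0\le i<D$, we require
$$(y_i',y_{i+1})\in\mathcal K\ \text{ if $y_i'$ has one entry},\qquad y_{i+1}=y_i'\ \text{ otherwise}.\tag{12}$$
These constraints force all entries to be probability vectors.

The *honest* tables $y_i^\star$ of block $j$ are as follows. Table $y_0^\star$ is the basis vector of $\Phi_{(j-1)\ell}(r_1,\ldots,r_{(j-1)\ell})$. While $r_k$ is being revealed, the entries are the basis vectors of $\Phi_k(r_1,\ldots,r_{k-1},v)$, for the values $v$ still possible. Honest tables satisfy [12], and $y_i^\star$ is known when work slot $\max(i,1)$ begins.

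The *score* of a table, or of a selected half, is its inner product with its honest counterpart. Under [12], scores lie in $[0,1]$. Note that $c_j$ and $z_{j+1}$ have the same honest counterpart, and $z_{J+1}$ has score 1.

*Cost.* All tables start at $0$ at time $0$ and move along $\mathcal G$-adapted paths. Put $\bar\kappa=16\cdot10^6D^3$. Assign table $y_i$ of block $j$ to work slot $\max(i,1)$ of that block. Give it a mobility $M_i(s)\in[1,\bar\kappa]$ equal to 1 plus a rescaled smooth bump supported in that slot, with $\int M_i\ge\bar\kappa\tau_j/(4D)$ over the slot. Define
$$\mathcal C_j=10^4D\tau_j\sum_{i=0}^D\int_0^1\frac{|\dot y_i|^2}{2M_i}\,ds,\qquad\psi(c,z)=\sum_{v\in\mathbb F}\big(3z(v)-1-c(v)\big)_+.$$
With $\omega_j=100^{j-J}$, let $V^\pm$ be the minimum, subject to [12], of
$$\mathbb E\Big[\sum_{j=1}^J\omega_j\big(\mathcal C_j+\psi(c_j,z_{j+1})\big)\pm\omega_0\big(z_1(0)-z_1(1)\big)\Big].\tag{13}$$
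Here $z_1(0)$ and $z_1(1)$ are the coordinates of the terminal $z_1$ at $0,1\in\mathbb F$. Both problems are feasible and strongly convex in the velocities, so the minima are attained.

**Lemma 5.** *If $\Phi_0=0$, then $V^+-V^-\ge\omega_0$. If $\Phi_0=1$, then $V^+-V^-\le-\omega_0$.*

*Proof.* Fix an optimizer of either problem. Each table may be assumed to stay in its unit ball, since projecting its path preserves the endpoint and does not increase the cost. Let $\mathcal G_j$ be the information at the start of block $j$. We prove, by backward induction on $j$, that
$$\mathbb P\big(\operatorname{score}(z_j)<2/3\mid\mathcal G_j\big)\le0.01\quad\text{almost surely}.\tag{14}$$
This is trivial for $j=J+1$. For the inductive step, let $E$ be expectation given $\mathcal G_j$, and let $\mathcal C$ be the part of $\mathcal C_j$ incurred from the start of block $j$ onward. We compare with honest play (Step 1), bound the gain from revisions (Step 2), and combine the bounds (Step 3).

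**Step 1.** On any event in $\mathcal G_j$, we may change the continuation of the tables of block $j$ so that each moves only during its work slot, to its honest value. This is feasible, since [12] does not link blocks. Each table moves a distance at most 2. With speed proportional to $M_i$, the new value of $\mathcal C$ is at most
$$(D+1)\cdot10^4D\tau_j\cdot\frac{8D}{\bar\kappa\tau_j}\le0.01.$$
On probability vectors, $0\le\psi\le2$. So the term of weight $\omega_{j-1}$ in [13] changes by at most $0.02\,\omega_j$. Let $c^\star$ be the honest counterpart of $c_j$. Since the event was arbitrary, optimality gives
$$E\big[\mathcal C+\psi(c_j,z_{j+1})-\psi(c^\star,z_{j+1})\big]\le0.03.$$

If $z_{j+1}$ has score at least $2/3$, only the honest coordinate contributes to $\psi$. The difference of the two $\psi$ terms is then exactly $1-\operatorname{score}(c_j)$. Otherwise the difference is at least $-2$. By [14] for $j+1$,
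$$E\big[\mathcal C+1-\operatorname{score}(c_j)\big]\le0.06.\tag{15}$$

**Step 2.** Write $y_i=y_i^\circ+d_i$, where $y_i^\circ$ is the position at the end of the table's work slot. After that slot the mobility is 1, and at most $2\tau_j$ time remains. Hence
$$\mathcal C\ge2500D\sum_{i=0}^D|d_i|^2.\tag{16}$$

Let $\epsilon_i$ be the $i$th sign. Let $\tilde y_i$ be $y_i^\star$ with the half corresponding to $\epsilon_i=-1$ negated. Then $|\tilde y_i|=1$ and
$$\operatorname{score}(y_i')-\operatorname{score}(y_i)=\epsilon_i\langle y_i,\tilde y_i\rangle.$$
Both $y_i^\circ$ and $\tilde y_i$ are known before sign slot $i$. So the expected difference is at most $E|d_i|$.

If $(y_i',y_{i+1})\in\mathcal K$, then
$$\operatorname{score}(y_{i+1})\le\operatorname{score}(y_i')+2^{1-a}.$$
By linearity, it suffices to check this on the pairs generating $\mathcal K$. The honest polynomial has both scores equal to 1. Any other polynomial agrees with it on at most a fraction $2^{1-a}$ of $\mathbb F$.

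There are $\ell$ such transitions in a block, and $\ell2^{1-a}\le0.02$. Also, [16] gives $\sum_{i=1}^D|d_i|\le\mathcal C/2+0.0002$. Summing along the block yields
$$E\operatorname{score}(c_j)\le E\operatorname{score}(z_j)+E\mathcal C/2+0.03.\tag{17}$$

**Step 3.** Together, [15] and [17] give
$$E\big[\mathcal C/2+1-\operatorname{score}(z_j)\big]\le0.1.$$
Thus $E\operatorname{score}(z_j)\ge0.9$, and $E|d_0|^2\le10^{-4}$ by [16]. No information arrives during work slot 1, so $y_0^\circ$ is $\mathcal G_j$-measurable. Its score is therefore at least $0.89$. Chebyshev's inequality bounds the probability in [14] by $10^{-4}/0.22^2<0.01$, which completes the induction.

In particular, $\mathbb E\operatorname{score}(z_1)\ge0.9$ for both optimizers. If $\Phi_0=0$, then $\mathbb E[z_1(0)-z_1(1)]\ge0.8$. Using the optimizer of $V^+$ in the other problem gives $V^-\le V^+-1.6\,\omega_0$. The case $\Phi_0=1$ is symmetric. ∎

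Problem [13] has time-dependent coefficients and depends on the history of $W$. We next realize it by the autonomous equation [2]. Put $\Theta=100^JD$, and call a quantity *moderate* if it is at most $\Theta^{O(1)}$.

**Lemma 6.** *In dimension at most $JD^{O(1)}$, there are an $O(D^3)$-conditioned $H$, a rank-one $\Sigma\preceq I$, and points $x^\pm$ in the unit ball with the following property. Each $\Phi\in\mathcal P$ determines a convex 1-Lipschitz $f$, every value of which can be computed from one value of $\Phi$. The difference $u(x^+,1)-u(x^-,1)$ is at least $\Theta^{-C_3}$ if $\Phi_0=0$, and at most $-\Theta^{-C_3}$ if $\Phi_0=1$.*

*Proof.* We remove the constraints (Step 1), make the cost convex in $\zeta$ (Step 2), record $\zeta$ in the state (Step 3), build $H$ (Step 4), and build $f$ (Step 5). Each step changes $V^\pm$ by at most $\omega_0/20$, apart from a constant common to both signs. Parameters are chosen in order of appearance. They and their inverses are moderate, and they do not depend on $\Phi$.

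We use the following observation twice. If some coordinates have control cost $\frac12\int|\alpha|^2$ and the terminal cost is $L$-Lipschitz in them, then controlling them gains at most $L^2/2$.

**Step 1.** Rescale the tables into one Euclidean vector $y$, so that the control cost in [13] is $\frac12\int\dot y^\top M(s)^{-1}\dot y\,ds$. Here $M$ is diagonal and $I\preceq M\preceq\bar\kappa I$. The product $\mathcal B$ of the rescaled unit balls has moderate radius $R_0$.

Let $\epsilon\in\{\pm1\}^{DJ+1}$ list the choice $\pm$ in [13], followed by the random signs. Let $g_\epsilon^\infty$ be the terminal cost in [13], set to $+\infty$ where [12] fails. It is convex, has absolute value at most 3 where finite, and depends on one value of $\Phi$. Replace it by
$$g_\epsilon(y)=\min_{\bar y}\ g_\epsilon^\infty(\bar y)+L_1|y-\bar y|.$$
This can only lower the value, which honest play shows is at most 4.

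Conversely, take an optimizer for $g_\epsilon$, with its path projected into $\mathcal B$, and let $\bar y$ attain the minimum at its endpoint $y$. Its expected control cost is at most 7, and $L_1\mathbb E|y-\bar y|\le7$. Thus $\|y-\bar y\|^2\le14R_0/L_1$. Both points are known at time $1-\tau_J$. Adding the velocity $(\bar y-y)/\tau_J$ from then on restores [12]. The added control has squared norm at most $14R_0/(L_1\tau_J)$, so a moderate $L_1$ gives the required accuracy.

We may now allow controls adapted to all of $W$. Averaging a control over the increments outside the sign slots makes it $\mathcal G$-adapted, and by Jensen's inequality does not increase its cost.

**Step 2.** Choose a moderate $L_2$ with $|g_\epsilon(y)|\le G(y)\triangleq L_2(1+|y|)$ for all $\epsilon$ and $\Phi$. For $\rho\in\mathbb R^{DJ+1}$, set
$$g(y,\rho)=\Gamma\sum_k|\rho_k|+\max\Big\{g_{\operatorname{sign}\rho}(y),\ G(y)-\Gamma\min_k|\rho_k|\Big\},\tag{18}$$
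with $\operatorname{sign}0=1$. This equals the maximum of the convex functions
$$g_\epsilon(y)+\Gamma\epsilon\cdot\rho\quad(\text{all }\epsilon),\qquad G(y)+\Gamma\sum_{k\ne i}|\rho_k|\quad(\text{all }i),$$
because the second family dominates every member of the first with $\epsilon\ne\operatorname{sign}\rho$. Hence $g$ is convex, with a moderate Lipschitz constant. By [18], evaluating it takes one value of $\Phi$.

Put $\zeta_0=\pm1$. The difference $g(y,\zeta)-\Gamma\sum_k|\zeta_k|-g_{\operatorname{sign}\zeta}(y)$ is nonnegative. For $y\in\mathcal B$, it is at most $2L_2(1+R_0)$, and it vanishes unless $\Gamma\min_k|\zeta_k|\le2L_2(1+R_0)$. A moderate $\Gamma$ makes this event sufficiently rare. We may therefore use the terminal cost $g(y,\zeta)$.

**Step 3.** For small $\theta\in(0,1)$, consider the martingale in $\mathbb C=\mathbb R^2$
$$Z_s=\exp\big(\mathrm i\theta W_s+\theta^2(s-1)/2\big).$$
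Its modulus determines $s$, and its argument determines $W_s$ when $|W_s|\le1/\theta$. Cutting off $\ln|z|$ and $\arg z$ gives smooth functions $\mathsf s,\mathsf w$ on $\mathbb R^2$, with moderate $C^2$ norms, such that
$$\mathsf s(Z_s)=s,\qquad|\mathsf w|\le2/\theta,\qquad\mathsf w(Z_s)=W_s\ \text{ if }|W_s|\le1/\theta.$$
In particular, $\mathbb E|\mathsf w(Z_s)-W_s|\le3\theta$.

Put $b_0=0$ and $b_k(z)=\varphi_k'(\mathsf s(z))\mathsf w(z)$. Since $\zeta_k=-\int\varphi_k'W\,ds$, the integral $-\int b_k(Z_s)\,ds$ approximates $\zeta_k$ in $L^1$ to within $\theta$ times a moderate factor independent of $\theta$.

Add a state $\rho$ starting at $(\pm\Lambda_1,0,\ldots,0)$, with velocity $-\alpha$ and running cost $\frac12|\alpha-\Lambda_1b(Z_s)|^2$. Use the terminal cost $g(y,\rho/\Lambda_1)$. For small $\theta$ and large $\Lambda_1$, the opening observation shows that the value changes by the allowed amount. In the momenta $q=(q_y,q_\rho)$, this problem has the random Hamiltonian $\mathsf H(Z_s,q)$, where
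$$\mathsf H(z,q)=\tfrac12q_y^\top M(\mathsf s(z))q_y+\tfrac12|q_\rho|^2+\Lambda_1b(z)\cdot q_\rho.$$

**Step 4.** Take a moderate $R$ exceeding both $\Lambda_1\sup|b|$ and the Lipschitz constant of the terminal cost. The value depends only on $\mathsf H$ restricted to $|q|\le R$. Indeed, replacing the running cost by its infimal convolution with $R|\cdot|$ leaves the value unchanged, because any motion priced at $R$ per unit length can be omitted at no loss. That infimal convolution is the conjugate of the restriction.

Fix a smooth cutoff $\chi$ equal to 1 on $[0,2]$ and 0 on $[3,\infty)$. We may thus replace $\mathsf H$ by
$$\mathsf H_R=\tfrac12|q|^2+\chi(|q|/R)\big(\mathsf H-\tfrac12|q|^2\big)+C_4\bar\kappa(|q|-R)_+^2.$$
The middle term has $q$-Hessian of norm $O(\bar\kappa)$ and is convex for $|q|\le2R$. The last term is convex, with Hessian at least $C_4\bar\kappa I$ for $|q|\ge2R$. So a large absolute $C_4$ gives $I\preceq\nabla_q^2\mathsf H_R\preceq O(\bar\kappa)I$ almost everywhere.

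The second derivatives of $\mathsf H_R$ that involve $z$ are uniformly moderate. Hence, for a large moderate $\Lambda_2$, the function
$$H(q,p,p')=\mathsf H_R(p/\Lambda_2,q)+\tfrac12|p|^2+\tfrac12p'^2,\qquad p\in\mathbb R^2,\ p'\in\mathbb R,\tag{19}$$
has Hessian between $\frac12I$ and $O(\bar\kappa)I$.

Ignore $p'$ for now. Let $v\in\mathbb R^2$ be the state dual to $p$, starting at $0$, and add $\Lambda_2v\cdot Z_1$ to the terminal cost. If $v$ has velocity $-\alpha^v$, then the martingale property makes the expectation of this term $-\mathbb E\int\Lambda_2Z_s\cdot\alpha_s^v\,ds$. We can therefore minimize over $\alpha_s^v$ pointwise. By partial conjugation, the remaining running cost is the conjugate in $q$ of
$$H(q,\Lambda_2Z_s,0)=\mathsf H_R(Z_s,q)+\tfrac12\Lambda_2^2|Z_s|^2.$$
This recovers the preceding problem exactly, up to a constant.

**Step 5.** The new terminal term is not jointly convex in $(v,W_1)$. Replace it by $\Xi(v,W_1)$, where
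$$\Xi(v,w)=\max_{|t|\le K}\ \Lambda_2\,v\cdot(\cos\theta t,\sin\theta t)+K(tw-t^2/2).$$
This function is convex, $\Lambda_2$-Lipschitz in $v$, and $K^2$-Lipschitz in $w$. The discrepancy
$$\big|\Xi(v,W_1)-\Xi(0,W_1)-\Lambda_2v\cdot Z_1\big|$$
is at most $\Lambda_2^2|v|^2/(2K)$ when $|W_1|\le K$, and at most $2\Lambda_2|v|$ always. Its expectation is thus at most $(\Lambda_2^2\|v\|^2+2\Lambda_2\|v\|)/K$.

The optimal controls before and after this replacement have moderate norms, independently of $K$. This holds because the running cost grows quadratically, while the terminal Lipschitz constants in the controlled variables do not involve $K$. So a moderate $K$ suffices.

Finally, add a state $w$ dual to $p'$, starting at $0$ and driven by the noise $\Lambda_3W$. No other coordinate has noise. Set
$$f(y,\rho,v,w)=g(y,\rho/\Lambda_1)+\Xi(v,w/\Lambda_3).$$
Controlling $w$ gains at most $K^4/(2\Lambda_3^2)$, which is negligible for a moderate $\Lambda_3$. We have reached [4], with Hamiltonian [19] and two starting points $x^\pm$. By Lemma 5, $u(x^+,1)-u(x^-,1)$ has the required sign and absolute value at least $\omega_0/2$.

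Take a moderate $L$ bounding $\Lambda_3$, $|x^\pm|$, and the Lipschitz constant of $f$. Pass to $u(Lx,t)/(2L^2)$. This doubles the Hessian bounds of $H$, gives all the stated normalizations, and leaves a gap of at least $\omega_0/(4L^2)\ge\Theta^{-C_3}$. Each table has at most $|\mathbb F|^2=D^{O(1)}$ coordinates, which gives the dimension bound. ∎

**Theorem 2 (Lower Bound).** *For $\kappa\ge C$, $0<\varepsilon\le\kappa^{-C}$, and $n\ge\kappa^C\ln(1/\varepsilon)$, there are a $\kappa$-conditioned $H$ and a rank-one $\Sigma\preceq I$ for which every $\varepsilon$-solver has cost at least $\varepsilon^{-c\kappa^{1/3}}$, even with $\nu=0$.*

*Proof.* Take the largest $\ell$ for which the $O(D^3)$ bound in Lemma 6 is at most $\kappa$. Consecutive values of $D$ have bounded ratio, so $D\asymp\kappa^{1/3}$. Set
$$J=\left\lfloor\frac{\ln(1/\varepsilon)}{2C_3\ln100}\right\rfloor.$$
For large $C$, we have $J\ge1$ and $2\varepsilon<\Theta^{-C_3}$, and the dimension in Lemma 6 is at most $n$. Pad it to $n$ with noiseless coordinates on which $f$ does not depend, adding $\frac12|\cdot|^2$ to $H$ in those coordinates.

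Suppose an $\varepsilon$-solver has cost below $2^{DJ/2}$. Run it at a uniform random point of the segment from $x^-$ to $x^+$, and output $(x^+-x^-)\cdot\hat p$. For each $\Phi$, the expected output is within $2\varepsilon$ of $u(x^+,1)-u(x^-,1)$. By Lemma 6, it is positive whenever $\Phi_0=0$ and negative whenever $\Phi_0=1$.

This procedure uses fewer than $2^{DJ/2}$ values of $\Phi$, which contradicts Lemma 4. Hence the cost is at least $2^{DJ/2}\ge\varepsilon^{-c\kappa^{1/3}}$. ∎
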